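# How Much Client Noise Survives Priority-Based Aggregation? Tight Server-Side Differential Privacy in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In differentially private federated learning, the noise that clients add to their uploads can be credited against the noise that the server adds to its broadcasts. Talaei and Izadi compute this credit for unequal impact factors, treated as constants. We study a server that assigns the impact factors by scoring and ranking the uploads it receives. For a bounded number of priority levels, we determine the required total noise up to constant factors, in the regime where broadcasts must be more private than uploads. The upper bound holds for arbitrary per-client scores in every dimension. The lower bound uses two dimensions and one common score function. Ranking raises the effective sensitivity and cancels client noise. If the best $k$ of $N$ uploads are averaged, only $\Theta(k^3/N^2)$ of their $k$ noise shares count. We also construct nearly uniform impact factors for which the rule "smaller norm, larger weight" leaves no credit.

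## I. Introduction

Federated learning (FL) trains a global model by repeatedly averaging parameters that clients compute on their own data [1]. To obtain differential privacy (DP), each client perturbs its upload. Independent perturbations accumulate in the average, so the broadcast model is better protected than a single upload [2]. Wei et al. [3] therefore let the server add only the noise that is still missing.

Talaei and Izadi [4] extend this scheme to unequal, time-varying impact factors $p_i$. Let $\Delta$ be the sensitivity of a local model, and let $\sigma$ and $\tau$ be the client-side and server-side noise levels. For $T$ broadcasts, their calibration takes the form
$$\tau^2+\sigma^2\sum_i p_i^2\;\asymp\;\frac{T\log(1/\delta)}{\epsilon^2}\,\big(\Delta\max_i p_i\big)^2. \tag{1}$$
Their Theorem 1 has $T^2$ in place of $T$. Standard Gaussian accounting [5], [6] gives (1) and shows that it is optimal for fixed weights.

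In [4], however, the server sets the impact factors after acquiring information from the clients, in order to favor good updates. Well-known rules do this by ranking the uploads by validation performance [7] or by norm [8]. A recent system assigns three levels of weight to noisy uploads by percentile [9]. The weights then depend on both the data and the noise, and the derivation of (1) does not apply.

Earlier work does not say what replaces it. Client noise is known to be lost through dropouts [10] and corrupted participants [11], whereas all parties here follow the protocol. Private robust learning as in [12] draws its guarantee from each upload separately, with no gain from aggregation. Amplification by shuffling [13], [14] covers rules that ignore client identities. It gives no gain when local models are many noise deviations apart, because a shuffled upload can then be recognized. The work in [15] bounds the information revealed by exact nonlinear aggregates. To our knowledge, no tight DP calibration was known for rank-based impact factors.

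In this paper, the client of rank $j$ receives weight $a_j$, and local models are clipped to norm $B$. For a bounded number of distinct weights, we show that the correct form of (1) is
$$\tau^2+\sigma^2\sum_{j}\Big(\frac{j\,a_j}{N}\Big)^2\;\asymp\;\frac{T\log(1/\delta)}{\epsilon^2}\Big(a_1\Delta+(a_1-a_N)\frac{B\Delta}{\sigma}\Big)^2. \tag{2}$$
Our contributions are the following.

- We prove a sufficient noise level for every weight profile and all measurable per-client scores. It does not depend on the model dimension.
- We prove a lower bound for every profile. With boundedly many distinct weights, the bounds match in all parameters, including logarithms.
- We show that the restriction on the number of weights is needed, using a nearly uniform profile that cancels the entire credit.

Section II collects background, and Section III states the model and the main theorem. Sections IV and V prove the upper and lower bounds. Section VI works out four scenarios, and Section VII concludes.

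## II. Preliminaries

The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $L=\log(1/\delta)$, and $\varphi,\Phi$ for the standard normal density and distribution function.

### A. Federated Learning

There are $N\ge2$ clients and $T$ rounds. In each round, client $i$ computes $x_i\in\mathbb R^d$ from its dataset and the earlier broadcasts. We assume that $\|x_i\|\le B$ and that replacing one record moves $x_i$ by at most $\Delta$. For an average of $m$ clipped vectors, $\Delta=2B/m$, which is the value used in [4]. The uploads and the broadcast are
$$Y_i=x_i+\sigma Z_i,\qquad \tilde x=\sum_{i=1}^N p_iY_i+\tau G,$$
where $Z_1,\dots,Z_N,G$ are fresh independent standard Gaussian vectors.

### B. Differential Privacy

A mechanism is $(\epsilon,\delta)$-DP if its output laws $P,P'$ on any two inputs differing in one record satisfy $P'(A)\le e^\epsilon P(A)+\delta$ for all events $A$. Define
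$$\delta_\mu(\gamma)=\sup_{p}\big[\Phi(\Phi^{-1}(p)+\mu)-e^\gamma p\big]\le\Phi\Big(\frac\mu2-\frac\gamma\mu\Big).$$
For $\epsilon\le1\le L$, we have $\delta_\mu(\epsilon)\le\delta/2$ whenever $\mu\le\epsilon/(2\sqrt L)$.

We use the duality and composition theorems of [6] in the following form. Suppose the $t$-th of $T$ adaptively chosen mechanisms is $(\gamma,\beta+(1-\beta)\delta_{\mu_t}(\gamma))$-DP for all $\gamma\ge0$. In the notation of [6], it is then $G_{\mu_t}\otimes f_{0,\beta}$-DP. The composition is
$$\big(\epsilon,\;T\beta+\delta_{\bar\mu}(\epsilon)\big)\text{-DP},\qquad \bar\mu^2=\sum_t\mu_t^2. \tag{3}$$

### C. Gaussian Estimates

Let $J(p)=p\sqrt{\log(e/p)}$ on $[0,1]$, and $J(p)=1$ for $p>1$. This function is nondecreasing, concave and subadditive. The usual normal tail bounds give $\varphi(\Phi^{-1}(p))\ge cJ(p)$ for $p\le1/2$. If $\Pr(|X|>t)\le2e^{-ct^2}$ for all $t>0$, then integrating $\min\{\Pr(A),2e^{-ct^2}\}$ gives
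$$\mathbb E\big[(1+|X|)\mathbf 1_A\big]\le C\,J(\Pr(A)). \tag{4}$$

Let $Q$ be a $b$-Lipschitz function of a standard Gaussian vector. Then $\mathbb Ee^{t(Q-\mathbb EQ)}\le e^{t^2b^2/2}$ [16, Thm. 5.5]. Averaging over a Gaussian $t$ gives $\mathbb Ee^{s(Q-\mathbb EQ)^2}\le(1-2sb^2)^{-1/2}$, and hence
$$\mathbb Ee^{t^2Q^2}\le\exp\big(2t^2\,\mathbb EQ^2+4t^2b^2\big)\qquad\text{for }|t|b\le\tfrac14. \tag{5}$$

Finally, the order statistics of $n\ge16$ independent standard normals satisfy
$$\sum_{j=1}^n\operatorname{Var}\xi_{(j)}\le C\log\log n. \tag{6}$$
Indeed, the sum is at most $2n$ times the expected squared 2-Wasserstein distance from the empirical measure to the normal law. That expectation is $O(n^{-1}\log\log n)$ [17, Cor. 6.14].

## III. Differential Privacy under Priority-Based Aggregation

### A. Threat Model and Design Goals

As in the server-side guarantee of [4], the adversary observes all $T$ broadcasts. The level $\sigma$ is set by the separate requirement on uploads, and we take it as given.

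**Definition 1 (Priority rule).** A *profile* is a vector $a_1\ge\dots\ge a_N\ge0$ with sum one. The server computes scores $S_i=s_i(Y_i)$ and gives weight $a_j$ to the client with the $j$-th highest score. The measurable functions $s_i$ may depend on the client and on earlier broadcasts.

We break ties by index and regard the index as part of the score, so scores are distinct. Scores may also use side information that is independent of the data and the noise, such as link quality, since one can condition on it.

We call $\tau$ *sufficient* for a profile if the $T$ broadcasts are jointly $(\epsilon,\delta)$-DP in every dimension, for all local computations as in Section II-A and all score functions. Our goal is to identify the sufficient values in the following regime.

**Assumption 1.** For a small absolute constant $c_0\le1$:

1. $0<\Delta\le\sigma$ and $B\ge32\sigma\sqrt L$.
2. $0<\epsilon\le1$ and $0<\delta\le\frac1{100}\min\{\epsilon^3,1/(NT)\}$.
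3. $\epsilon\le c_0\sqrt T\,\Delta/\sigma$.

Item 1 places the noise per coordinate between the sensitivity and the clipping radius. Item 3 asks the broadcasts to be more private than the collection of all uploads. If instead $\epsilon\ge2\sqrt{TL}\,\Delta/\sigma$, then (3) and post-processing show that $\tau=0$ suffices. Thus item 3 leaves open only a range of $\epsilon$ whose endpoints differ by a factor $O(\sqrt L)$.

### B. Proposed Noise Calibration

Let $n_b$ be the number of indices $j$ with $a_j=b$. Define
$$\eta=a_1-a_N,\qquad h=a_1\sigma+\eta B,\qquad \mu_0=\frac\Delta\sigma,\qquad\Gamma=\mu_0h,$$
$$v=\sum_{j=1}^N\Big(\frac{ja_j}{N}\Big)^2,\qquad v_0=\max_b\frac{b^2n_b^3}{N^2}.$$

**Theorem 1 (Server-side noise under priorities).** *Let Assumption 1 hold, and let the profile take at most $K$ distinct values. Then $\tau$ is sufficient if*
$$\tau^2+K^{-3}\sigma^2v\ge C\,T\Gamma^2L/\epsilon^2,$$
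*and it is not sufficient if $\tau^2+\sigma^2v<c\,T\Gamma^2L/\epsilon^2$.*

*Proof.* Fix a value $b$ of the profile. Among the values $b'\ge b$, choose one with $n_{b'}$ largest. Every $j$ with $a_j=b$ satisfies $j\le Kn_{b'}$. These indices therefore contribute at most $K^2b'^2n_{b'}^3/N^2\le K^2v_0$ to $v$. Hence $v\le K^3v_0$, and the claims follow from Theorems 2 and 3 below. ∎

## IV. Privacy Analysis for Arbitrary Scores

Two difficulties arise. Selected uploads are not Gaussian, and they may concentrate near a lattice. Moreover, exchanging the weights of two clients moves the aggregate by a distance that grows like $\sqrt d$. Lemmas 1–3 address the first difficulty, and Lemma 4 addresses the second.

**Definition 2 (Smooth noise).** A random vector $U$ is *$(\kappa,\beta)$-smooth* if, for every vector $w$ and Borel set $A$,
$$\Pr(U+w\in A)\ge\Pr(U\in A)-\kappa\|w\|\,J(\Pr(U\in A))-\beta. \tag{7}$$

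Suppose (7) holds conditionally on some information, outside an event of probability $\beta'$. By concavity of $J$, it then holds unconditionally with $\beta+\beta'$. In particular, adding an independent vector preserves smoothness.

The vector $\tau G$ is $(C/\tau,0)$-smooth. For $\|w\|\le\tau$, apply $e^y\ge1+y$ to the Gaussian density ratio and use (4). For $\|w\|>\tau$, the right side of (7) is nonpositive.

The first lemma uses the classical method of exponential tilting and Fourier inversion [18].

**Lemma 1 (Sums with bounded densities).** *Let $X_1,\dots,X_n\in[0,1]$ be independent, with densities at most $M$. If $0<\beta\le1/2$ and $n\ge CM^2\log(n/\beta)$, then $S=\sum_iX_i$ is $(CM/\sqrt n,\beta)$-smooth.*

*Proof.* Let $f$ be the continuous density of $S$, let $\psi(\lambda)=\log\mathbb Ee^{\lambda S}$, and let $V=\operatorname{Var}S$. Then $n/(12M^2)\le V\le n$.

For $|\lambda|\le1$, the function $f_\lambda(s)=e^{\lambda s-\psi(\lambda)}f(s)$ is the density of a sum of independent tilted variables. Their densities are within a factor $e$ of the original ones. The tilted sum thus has mean $\psi'(\lambda)$ and variance $\psi''(\lambda)\in[V/e,eV]$.

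Let $\chi_i$ be the characteristic function of the $i$-th tilted variable. For $|t|\le1$, symmetrization and the bound $\cos y\le1-y^2/3$ on $[-1,1]$ give $\prod_i|\chi_i(t)|\le e^{-cVt^2}$.

For $|t|\ge1$, $r\le 1$ and any phase $\phi$, the set of $x\in[0,1]$ with $tx-\phi$ within $r$ of $2\pi\mathbb Z$ has length at most $5r$. For $r=1/(10eM)$, this set has tilted probability at most $1/2$. Hence $|\chi_i(t)|\le(1+\cos r)/2\le e^{-c/M^2}$.

Plancherel's theorem gives $\int|\chi_1\chi_2|\le2\pi eM$. By Fourier inversion,
$$|f_\lambda(s+w)-f_\lambda(s)|\le\frac{C|w|}{V}+\frac{\rho}{\sqrt V},\qquad\rho=Cne^{-cn/M^2}. \tag{8}$$
Taking the constant in the hypothesis large makes $\rho/\beta$ and $1/V$ as small as we need.

By the Berry–Esseen theorem, the interval of radius $r\sqrt V$ about $\psi'(\lambda)$ has tilted mass at least $cr-C/\sqrt V$ for $r\le1$. Together with (8), this gives
$$\sqrt V f_\lambda(\psi'(\lambda))\ge\frac c2-\frac{C}{r\sqrt V}-Cr-\rho.$$
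For a small absolute $r$, the right side is at least a positive absolute constant. Consequently, for $s=\psi'(\lambda)$ and every $w$,
$$\frac{f(s+w)}{f(s)}=e^{-\lambda w}\frac{f_\lambda(s+w)}{f_\lambda(s)}\ge1-\frac{C|w|}{\sqrt V}\big(1+|\lambda|\sqrt V\big)-\frac\beta2. \tag{9}$$

Let $H=[\psi'(-1),\psi'(1)]$, and define $\lambda(s)$ on $H$ by $\psi'(\lambda(s))=s$. For $0\le\lambda\le1$, Chernoff's bound gives
$$\Pr(S\ge\psi'(\lambda))\le e^{\psi(\lambda)-\lambda\psi'(\lambda)}\le e^{-\lambda^2V/(2e)},$$
and the lower tail is bounded in the same way. Thus $\Pr(S\notin H)\le\beta/2$, and (4) applies to $X=\sqrt V\lambda(S)\mathbf 1_{S\in H}$. Multiplying (9) by $f(s)$ and integrating over $A\cap H$ gives (7) for $-w$. ∎

**Lemma 2 (Sums of conditioned Gaussians).** *Let $X_1,\dots,X_n\in\mathbb R^d$ be independent, each with density at most $M$ times the standard Gaussian density. If $0<\beta\le1/2$ and $n\ge CM^2\log(n/\beta)$, then their sum is $(CM/\sqrt n,\beta)$-smooth.*

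*Proof.* Fix $w$, and rotate so that it lies along the first axis. For each $i$, reveal the integer part $k$ of the first coordinate of $X_i$ and the vector $z$ of its other coordinates. Let $q_i(k,z)$ be the density of this pair. Let $\varphi^*(k)$ be the maximum of $\varphi$ on $[k,k+1]$, and let $\varphi_{d-1}$ be the standard Gaussian density on $\mathbb R^{d-1}$.

Since $\sum_k\varphi^*(k)<2$, the event
$$q_i(k,z)\ge\tfrac14\varphi^*(k)\varphi_{d-1}(z)$$
has probability at least $1/2$. On this event, the unrevealed fractional part has conditional density at most $4M$. By Hoeffding's inequality, the event occurs for at least $n/4$ indices, except with probability $e^{-n/8}\le\beta/2$. Apply Lemma 1, with $\beta/2$, to the fractional parts of these indices, and remove the conditioning. ∎

**Lemma 3 (Lipschitz representation).** *Let $U$ be $(\kappa,\theta^2)$-smooth, with $0<\theta\le1/100$, and put $\Lambda=\sqrt{\log(e/\theta)}$. For every Borel set $A$, there is a $2\kappa$-Lipschitz function $g:\mathbb R^d\to[1,\Lambda]$ such that*
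$$\big|\Pr(w+U\in A)-e^{1-g(w)^2}\big|\le3\theta\qquad\text{for all }w.$$

*Proof.* Put $q(w)=\Pr(w+U\in A)$ and $u(w)=\sqrt{\log(e/\max\{q(w),\theta\})}$. Let $r=\kappa\|w-w'\|$. We claim that $u(w)\le u(w')+r+\theta$ when $r\Lambda\le1/4$.

This is immediate if $q(w')\le\theta$. Otherwise, (7) gives
$$q(w)\ge q(w')\big(1-ru(w')-\theta\big)\ge q(w')e^{-2ru(w')-2\theta}.$$
Hence $u(w)^2\le u(w')^2+2ru(w')+2\theta\le(u(w')+r+\theta)^2$, as claimed.

Divide an arbitrary segment into $\lceil4r\Lambda\rceil$ equal pieces. Since $4\Lambda\theta\le1$, we obtain $|u(w)-u(w')|\le2\kappa\|w-w'\|+\theta$ for all $w,w'$. Therefore
$$g(w)=\inf_{w'\in\mathbb Q^d}\big[u(w')+2\kappa\|w-w'\|\big]$$
is $2\kappa$-Lipschitz, takes values in $[1,\Lambda]$, and is within $\theta$ of $u$. Finally, $y\mapsto e^{1-y^2}$ is 2-Lipschitz on $[1,\infty)$, and $|e^{1-u^2}-q|\le\theta$. ∎

The infimum is countable, so $g$ depends measurably on any parameter on which the law of $U$ depends measurably. The next lemma is the rotation argument of Maurey and Pisier [19], applied to a short arc.

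**Lemma 4 (Exchange of two weights).** *Let $g$ be $\kappa$-Lipschitz, let $b>b'\ge0$, and let $Z,Z'$ be independent standard Gaussian vectors. For all $t>0$,*
$$\Pr\big(|g(bZ+b'Z')-g(b'Z+bZ')|>2\kappa(b-b')t\big)\le2e^{-t^2/2}.$$

*Proof.* By mollification, we may assume that $g$ is smooth. Join $(b',b)$ to $(b,b')$ by the circular arc about the origin in the first quadrant, parametrized at unit speed as $(\alpha_s,\alpha'_s)$. Its length is $\ell\le\frac\pi2(b-b')$.

Put $X_s=\alpha_sZ+\alpha'_sZ'$. The derivative $\dot X_s$ is standard Gaussian and independent of $X_s$. The difference in the statement equals $\int_0^\ell\langle\nabla g(X_s),\dot X_s\rangle\,ds$. By Jensen's inequality, its moment generating function is at most $e^{\lambda^2\kappa^2\ell^2/2}$. Chernoff's bound finishes the proof. ∎

We can now bound the privacy loss of one round. Write $\nu^2=\tau^2+\sigma^2v_0$.

**Lemma 5 (Per-round privacy).** *Let Assumption 1 hold, and suppose $\nu\ge C_1h\sqrt L$ for a large absolute constant $C_1$. Fix the earlier broadcasts, and let $P,P'$ be the laws of the next broadcast on adjacent inputs. For every Borel set $A$,*
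$$|P'(A)-P(A)|\le C\,\frac\Gamma\nu\,J(P(A))+\frac{\delta}{4T}.$$

*Proof.* Say that the inputs differ at client 1, with local models $x_1\ne x_1'$. All probabilities below refer to the input with $x_1$. Put $\theta=c_1\delta^4$ for a small absolute constant $c_1$, so that $\Lambda\le C\sqrt L$. The constant $C_1$ is chosen last.

*Step 1: isolating smooth noise.* We find a set $I$ of clients whose contribution, together with $\tau G$, is conditionally $(\kappa,\theta^2)$-smooth for $\kappa=C/\nu$. If $\tau^2\ge\sigma^2v_0$, take $I=\emptyset$ and $U=\tau G$. In that case, let $\mathcal G$ be generated by all uploads, and call every outcome good.

Otherwise, write $v_0=b^2n^3/N^2$, where $a_{j_0+1}=\dots=a_{j_0+n}=b$. Since $2\sigma^2v_0\ge\nu^2\ge C_1^2b^2\sigma^2L$,
$$n\ge n^3/N^2\ge C_1^2L/2. \tag{10}$$
Sort clients $2,\dots,N$ by decreasing score. Those in positions $j_0+1,\dots,j_0+n-1$ of this list receive weight $b$ wherever client 1 is inserted. Call the first and last of them the *boundary clients*. Let $\mathcal S$ be the open interval between their scores, and let $I$ consist of the $n-3$ clients between them. Define
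$$U=b\sum_{i\in I}Y_i+\tau G,$$
and let $\mathcal G$ be generated by $I$ and the uploads outside $I$.

For a fixed set $I_0$, the event $I=I_0$ says exactly that all scores from $I_0$ lie between the $(j_0+1)$-th and $(j_0+2)$-th highest scores outside $I_0\cup\{1\}$. Hence, given $\mathcal G$, the uploads in $I$ are independent, each conditioned on $S_i\in\mathcal S$. The conditional law of $U$ thus depends only on $(I,\mathcal S)$.

Call a client *light* for a fixed interval if its score falls there with probability less than $n/(32N)$. Call $(I,\mathcal S)$ *good* if the above conditional law is defined and at least $n/2$ members of $I$ are not light for $\mathcal S$. If the pair is not good, then almost surely $I$ contains at least $n/4$ light clients.

Fix two candidates for the boundary clients, and condition on their uploads. The number of other light clients that fall between their scores is a sum of independent indicators with mean at most $n/32$. It reaches $n/4$ with probability at most $(e/8)^{n/4}\le e^{-n/4}$. By a union bound and (10), the pair is good except with probability $N^2e^{-n/4}\le\theta$.

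For a good pair, (10) lets us apply Lemma 2, with $M=32N/n$ and $\beta=\theta^2$, to the noise vectors of the members that are not light. Thus $U$ is conditionally $(\kappa,\theta^2)$-smooth, because $CN/(b\sigma n^{3/2})\le C/\nu$.

On good outcomes, let $g$ be given by Lemma 3 for $A$ and the conditional law of $U$. Otherwise put $g\equiv1$. The function $g$ does not depend on $Y_1$.

*Step 2: moving client 1 to the last rank.* Let $F_r$ be the weighted sum of the uploads outside $I$ when client 1 is inserted at rank $r$. Let $F$ be its value at the true rank, so that $\tilde x=F+U$. We have $F_r=F_{r+1}$ whenever $a_r=a_{r+1}$. In particular, the position of client 1 among the members of $I$ does not affect $F$, so $F$ is $\mathcal G$-measurable.

Fix $r$ with $a_r>a_{r+1}$, and fix a client $j\ge2$. Sort the clients other than $1$ and $j$, and put $j$ in position $r$ of this list regardless of its score. Define $g,F_r,F_{r+1}$ from this list as above. They coincide with the true objects whenever $j$ really occupies position $r$.

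Since $a_r>a_{r+1}$, position $r$ is neither a boundary position nor a position of $I$. Therefore
$$F_r=w+a_rY_1+a_{r+1}Y_j,\qquad F_{r+1}=w+a_{r+1}Y_1+a_rY_j,$$
where $w$ and $g$ are independent of $(Y_1,Y_j)$. Given $w$ and $g$, the means of these two vectors differ by at most $2B(a_r-a_{r+1})$ in norm. Apply Lemma 4 with $t=\sqrt{2\log(2N^2/\theta)}$, noting that $\sigma t\le CB$. Except with probability $\theta/N^2$,
$$|g(F_r)-g(F_{r+1})|\le C\kappa B(a_r-a_{r+1}). \tag{11}$$

Take a union bound over $(j,r)$. There is then an event $\mathcal E$ of probability at least $1-2\theta$ on which the outcome is good and the true objects satisfy (11) for all $r$.

Let $u$ be the unit vector along $x_1'-x_1$, and put
$$\zeta=\langle Z_1,u\rangle,\qquad g_0=g(F_N-a_N\sigma\zeta u).$$
The variable $g_0$ is independent of $\zeta$. Summing (11) gives, on $\mathcal E$,
$$|g(F)-g_0|\le C\kappa\eta B+2\kappa a_N\sigma|\zeta|\le\alpha(1+|\zeta|),\qquad\alpha=\frac{Ch}{\nu}. \tag{12}$$
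For large $C_1$, we have $\alpha\Lambda\le1$.

*Step 3: changing the record.* Put $q=\Pr(\tilde x\in A\mid\mathcal G)$ and $q_0=e^{1-g_0^2}$, so that $J(q_0)=q_0g_0$. Since $g$ takes values in $[1,\Lambda]$, inequality (12) implies that on $\mathcal E$,
$$|g(F)^2-g_0^2|\le\min\big\{2(1+|\zeta|),\ \alpha g_0(1+|\zeta|)(3+|\zeta|)\big\}. \tag{13}$$
Using $|e^y-1|\le|y|e^{|y|}$ and Lemma 3, we obtain
$$|q-q_0|\le C\alpha J(q_0)e^{3|\zeta|}+3\theta+\mathbf 1_{\mathcal E^c}. \tag{14}$$

Replacing $x_1$ by $x_1'$ multiplies the joint density of the uploads by $\ell=e^{s\zeta-s^2/2}$, where $s=\|x_1'-x_1\|/\sigma\le\mu_0\le1$. This factor is $\mathcal G$-measurable and independent of $q_0$. It has mean one, and $\mathbb E(\ell-1)^2\le4\mu_0^2$. By (14), Cauchy–Schwarz and concavity of $J$,
$$|P'(A)-P(A)|=\big|\mathbb E(\ell-1)(q-q_0)\big|\le C\mu_0\alpha\,J(\mathbb Eq_0)+C\sqrt\theta.$$

On $\mathcal E\cap\{|\zeta|\le1\}$, (13) gives $q_0\le e^4(q+3\theta)$. Since $q_0$ is independent of $\zeta$, it follows that $\mathbb Eq_0\le C(P(A)+\theta)$. Hence $J(\mathbb Eq_0)\le CJ(P(A))+C\sqrt\theta$. Finally, $\mu_0\alpha=C\Gamma/\nu\le1$, and the total additive term $C\sqrt\theta$ is at most $\delta/(4T)$ for small $c_1$. ∎

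**Theorem 2 (Sufficient noise).** *Under Assumption 1, for every profile, $\tau$ is sufficient whenever*
$$\tau^2+\sigma^2v_0\ge C\,T\Gamma^2L/\epsilon^2.$$

*Proof.* Item 3 of Assumption 1 gives $T\Gamma^2/\epsilon^2\ge h^2$, so Lemma 5 applies in every round. Let $\mu=C_2\Gamma/\nu$ for a large absolute constant $C_2$. Choosing the constant in the theorem afterwards ensures that $\mu\sqrt T\le\epsilon/(2\sqrt L)\le1$.

For $p\le1/2$,
$$\Phi(\Phi^{-1}(p)+\mu)-p\ge e^{-1/2}\mu\,\varphi(\Phi^{-1}(p))\ge c\mu J(p).$$
Put $p=\min\{P(A),1-P(A)\}$, and apply Lemma 5 to $A$ or its complement. For every $\gamma\ge0$,
$$P'(A)-e^\gamma P(A)\le\Phi(\Phi^{-1}(p)+\mu)-e^\gamma p+\frac\delta{4T}\le\delta_\mu(\gamma)+\frac\delta{4T}.$$
Since $\delta_\mu(\gamma)\le1/2$, the last expression is at most $\beta+(1-\beta)\delta_\mu(\gamma)$ with $\beta=\delta/(2T)$. Now apply (3). ∎

The same proof handles a prescribed sequence of different profiles. Each round must satisfy the hypothesis of Lemma 5, and $\sum_t\Gamma_t^2/\nu_t^2$ must be at most $c\epsilon^2/L$.

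## V. Lower Bounds on the Server-Side Noise

In our examples, the local models do not change between rounds. One record of client 1 selects between two inputs, labeled $+$ and $-$.

We will replace one coordinate of the broadcasts by an idealized i.i.d. sequence within total variation distance $\delta$. If the broadcasts are $(\epsilon,\delta)$-DP, the two idealized sequences satisfy the DP inequality with $(\epsilon,5\delta)$. The event that permits this replacement is that $NT$ standard normals all have magnitude at most $2\sqrt L$. It fails with probability at most $NT\delta^2\le\delta$. Note also that $2\sigma\sqrt L\le B/16$.

**Lemma 6 (Moment test).** *Let Assumption 1 hold. Suppose that $T$ independent copies of a real variable $W_+$, and $T$ independent copies of $W_-$, satisfy the DP inequality with $(\epsilon,5\delta)$. If their moment generating functions are finite and $\mathbb Ee^{\lambda W_+}\ge e^{2\epsilon/T}\,\mathbb Ee^{\lambda W_-}$, then*
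$$T\log\mathbb Ee^{2\lambda(W_+-\mathbb EW_+)}\ge L/3.$$

*Proof.* Shift both variables so that $\mathbb EW_+=0$. Let $X=\exp(\lambda\sum_tW_t)$, so that $\mathbb E_+X\ge1$. For $s>0$, integrating the DP inequality over level sets gives $\mathbb E_+\min\{X,s\}\le e^\epsilon\mathbb E_-X+5\delta s$. Also, $X\le\min\{X,s\}+X^2/(4s)$. Optimizing over $s$ yields
$$\mathbb E_+X\le e^\epsilon\,\mathbb E_-X+\sqrt{5\delta\,\mathbb E_+X^2}.$$
Since $\mathbb E_-X\le e^{-2\epsilon}\mathbb E_+X$ and $1-e^{-\epsilon}\ge\epsilon/2$, we get $\mathbb E_+X^2\ge\epsilon^2/(20\delta)\ge\delta^{-1/3}$. ∎

**Theorem 3 (Necessary noise).** *Under Assumption 1, for every profile, every sufficient $\tau$ satisfies*
$$\tau^2+\sigma^2v\ge c\,T\Gamma^2L/\epsilon^2.$$
*This is already necessary for $d=2$ and a single score function shared by all clients and rounds.*

*Proof.* Take $x_i=0$ for $i\ge2$, and $x_1=\frac B2e_1\pm\frac\Delta2u$. Set $s(y)=-|y^{(1)}|$ when $y^{(1)}\le B/4$. Complete the construction in one of two ways.

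- *Case (a): $a_1\sigma\ge\eta B$.* Take $u=e_1$, and set $s(y)=B$ when $y^{(1)}>B/4$.
- *Case (b): $a_1\sigma<\eta B$.* Take $u=e_2$, and set $s(y)=B\operatorname{sign}(y^{(2)})$ when $y^{(1)}>B/4$.

The adversary reads the first coordinate of each broadcast. Let $\xi_i=Z_i^{(1)}$. For the idealized sequence, condition on $|\xi_i|\le2\sqrt L$ for all clients and rounds. Client 1 is then first or last, and the others are ranked by increasing $|\xi_i|$.

Write $\xi_{(1)},\dots,\xi_{(N-1)}$ for the noises of the others in that order. According as client 1 is first or last, the noise in the observed coordinate is
$$X_1=\sigma a_1\xi_1+\sigma\sum_{j<N}a_{j+1}\xi_{(j)}+\tau G^{(1)}\quad\text{or}\quad X_0=\sigma a_N\xi_1+\sigma\sum_{j<N}a_j\xi_{(j)}+\tau G^{(1)}.$$
Both variables are symmetric. We claim that
$$\mathbb Ee^{tX_k}\le\exp\big(Ct^2(\tau^2+\sigma^2v+\sigma^2a_1^2)\big)\qquad\text{for }k=0,1,\quad |t|\sigma a_1\le\tfrac14. \tag{15}$$

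Given the magnitudes $|\xi_i|$, the signs are independent and uniform. Each sum over $j$ therefore has moment generating function at most $\mathbb Ee^{t^2\sigma^2Q^2/2}$, where $Q^2=\sum_{j<N}a_j^2\xi_{(j)}^2$. As $Q$ is nondecreasing in each $|\xi_i|$, we may drop the conditioning when bounding this expectation. Sorting is a Euclidean contraction, so $Q$ is $a_1$-Lipschitz. By (5), it remains to show that $\mathbb EQ^2\le Cv$.

The variable $|\xi_i|$ is stochastically dominated by twice a standard exponential. The $j$-th smallest of $N-1$ standard exponentials has the law of $\sum_{l\le j}E_l/(N-l)$, with independent standard exponentials $E_l$. Thus $\mathbb E\xi_{(j)}^2\le C(j/N)^2$ for $j\le N/2$. The remaining indices contribute at most $Na_{\lceil N/2\rceil}^2\le24v$. This proves (15).

In case (a), after subtracting a constant, the observation is $W_\pm=\pm a_1\Delta/2+X_1$. The hypothesis of Lemma 6 holds with $\lambda=2\epsilon/(Ta_1\Delta)$. Here $\Gamma\le2a_1\Delta$.

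In case (b), client 1 is first with probability $\frac12\pm\beta$, where $\beta=\Phi(\mu_0/2)-\frac12\ge\mu_0/6$. This event is independent of all first coordinates. Put $b=\eta B/4$ and $\lambda=12\epsilon/(T\mu_0b)$. Here $\Gamma\le8\mu_0b$.

In both cases, for small $c_0$,
$$\lambda\le\frac{96\,\epsilon}{T\Gamma},\qquad\lambda h\le\frac{96c_0}{\sqrt T}\le\frac18. \tag{16}$$

We now verify the hypothesis of Lemma 6 in case (b). After subtracting $(a_1+a_N)B/4$, the observation is $b+X_1$ if client 1 is first and $-b+X_0$ otherwise. Let $m_1,m_0$ be the moment generating functions of these two variables at $\lambda$. Since $|X_1-X_0|\le4\sigma\eta\sqrt L\le b$, we have $m_1\ge e^{\lambda b}m_0$. Therefore
$$\frac{\mathbb Ee^{\lambda W_+}}{\mathbb Ee^{\lambda W_-}}=\frac{1+y}{1-y}\ge e^{2y},\qquad y=2\beta\,\frac{m_1-m_0}{m_1+m_0}\ge2\beta\tanh\frac{\lambda b}2\ge\frac{\mu_0\lambda b}{12}=\frac\epsilon T.$$

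Apply Lemma 6 and (15) with $t=2\lambda$. In case (b), also apply Hoeffding's lemma to the term $\pm b$, noting that $b\le h$. In either case,
$$L/3\le CT\lambda^2(\tau^2+\sigma^2v)+CT\lambda^2h^2.$$
By (16), the last term is at most $Cc_0^2\le L/6$. The first inequality of (16) now gives the theorem. ∎

Theorem 2 takes its credit from clients that share a weight. The next result shows that its $v_0$ cannot in general be replaced by $v$.

**Theorem 4 (Nearly uniform weights with no credit).** *Let Assumption 1 hold, with $N\ge17$ odd. There is a profile with*
$$|Na_j-1|\le C\sigma\sqrt{\log N}/B,\qquad a_1\le2/N,\qquad v\ge c/N,$$
*such that, for $d=1$ and the common score $s(y)=-|y|$, guaranteeing $(\epsilon,\delta)$-DP requires*
$$\tau^2\ge c\,\frac{T\Delta^2L}{N^2\epsilon^2}.$$

*Proof.* Write $N=2n+1$. Let $z_1\le\dots\le z_{2n}$ be the expected order statistics of $2n$ standard normals, so that $|z_j|\le\sqrt{2\log N}$. Define
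$$a_{j+1}=\frac{\omega}{B+\sigma z_j}\quad(1\le j\le2n),\qquad a_1=a_2,$$
where $\omega$ normalizes the sum. Since $\sigma|z_j|\le B/16$, the profile has the stated properties.

Take $x_1=\pm\Delta/2$, and put $n$ of the other clients at $B$ and $n$ at $-B$. Write their uploads as $Y_i=\varsigma_i(B+\sigma\xi_i)$, where $\varsigma_i$ is the sign of $x_i$ and the $\xi_i$ are independent standard normals.

When all client noises have magnitude at most $2\sqrt L$, client 1 is first and the others are ranked by increasing $\xi_i$. In that order,
$$a_{j+1}(B+\sigma\xi_{(j)})=\omega+\sigma a_{j+1}(\xi_{(j)}-z_j).$$
The terms $\omega$ cancel in the aggregate, because the signs sum to zero. The broadcast therefore equals
$$W_\pm=\pm\frac{a_1\Delta}2+\sigma a_1Z_1+\sigma\sum_{j=1}^{2n}\varsigma_{(j)}a_{j+1}(\xi_{(j)}-z_j)+\tau G.$$
Use this formula, with unconditioned noises, as the idealized sequence.

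The vector $(\varsigma_{(j)})$ is uniform among balanced sign vectors and independent of the order statistics. It can be generated by pairing the positions uniformly at random and giving each pair opposite signs, with independent uniform orientations. Hence $\mathbb E\exp(\sum_j\varsigma_{(j)}w_j)\le\exp(\sum_jw_j^2)$ for all real $w_j$.

Apply (5) and (6) to the $a_1$-Lipschitz function $Q=a_1\big(\sum_j(\xi_{(j)}-z_j)^2\big)^{1/2}$. For $|t|\sigma a_1\le1/4$, this gives
$$\log\mathbb Ee^{t(W_+-\mathbb EW_+)}\le Ct^2\big(\tau^2+\sigma^2a_1^2\log\log N\big).$$
Take $\lambda=2\epsilon/(Ta_1\Delta)$, so that $\lambda\sigma a_1\le2c_0/\sqrt T$. Lemma 6 yields
$$L/3\le CT\lambda^2\tau^2+Cc_0^2\log\log N.$$
Since $L\ge\log N$, the last term is at most $L/6$ for small $c_0$. The claim follows from $a_1\ge1/N$. ∎

Up to a constant, this is the noise that the server would need for the plain average if the clients added none.

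## VI. Results for Four Scenarios

Table I evaluates the bounds under Assumption 1, up to absolute constants. The first row is the known baseline (1). All entries are analytical.

**Table I. Effective sensitivity and credited client noise**

| Scenario | Impact factors | Effective sensitivity | Credited variance |
|---|---|---|---|
| 1 | Fixed in advance | $a_1\Delta$ | $\sigma^2\sum_ja_j^2$ |
| 2 | Ranked thirds with weights $2/N,\,1/N,\,0$ | $B\Delta/(\sigma N)$ | $\sigma^2/N$ |
| 3 | Average of the best $k<N$ uploads | $B\Delta/(\sigma k)$ | $\sigma^2k/N^2$ |
| 4 | Profile of Theorem 4 | between $\Delta/N$ and $\Delta\sqrt{\log N}/N$ | $0$ |

*Scenario 2* uses the "0-1-2" weights from the experiments of [4], now assigned by rank. The credit keeps its order, but the required total standard deviation grows by a factor of order $B/\sigma$.

*Scenario 3* shows that discarding even one upload can cost the same factor. In addition, the credit is only a fraction $\Theta(k^2/N^2)$ of its fixed-weight value $\sigma^2/k$. The threshold for omitting server noise is
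$$k\asymp N^{2/3}\Big(\frac{B\Delta\sqrt{TL}}{\sigma^2\epsilon}\Big)^{2/3}.$$

*Scenario 4* shows that the calibration of [4] does not extend to weights chosen from the uploads, despite its extra factor $T$. That calibration sets $\sigma=c_\delta R\Delta/\epsilon$, where $R$ is the number of exposed uploads and $c_\delta=\sqrt{2\log(1.25/\delta)}$. It sets $\tau=0$ when $T\le R\|a\|_2/a_1$. Take $\Delta=2B/m$, let $\epsilon,\delta$ satisfy item 2 of Assumption 1, and suppose
$$(c_\delta R/c_0)^2\le T\le R\sqrt N/2,\qquad m\ge64\,c_\delta R\sqrt L/\epsilon.$$
This range is nonempty for fixed $R$ and $\epsilon$, large $N$, and $\delta=N^{-2}$. Assumption 1 holds and the calibration prescribes $\tau=0$. By Theorem 4, the resulting broadcasts are not $(\epsilon,\delta)$-DP.

## VII. Conclusion

We determined, up to constants, the total noise required by priority-based aggregation with a bounded number of weight levels. Since $ja_j\le1$, every profile has $v\le1/N$. Theorems 2 and 3 therefore also give the optimal level $\tau\asymp\Gamma\sqrt{TL}/\epsilon$ for an arbitrary profile whenever this level exceeds $C\sigma/\sqrt N$.

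Below that level, the exact credit for a general profile with many distinct weights remains open. We have not optimized constants. The upper bound does not cover scores that use other clients' current uploads, as in [9], or earlier unpublished uploads. The lower bounds concern Gaussian noise added to the aggregate, and they do not exclude better protocols that protect the scores separately.
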